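# The Margin of Local GD for Logistic Regression: The Exact Price of Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, Local Gradient Descent with stepsize $\eta$ and $K$ local steps minimizes the logistic loss at an accelerated rate when $\eta K$ grows with the number of rounds $R$. We determine how much of the maximum margin survives this acceleration. For a fixed stepsize, $T=KR$ total steps and $K=T^p$, the worst-case limiting fraction is exactly $\sqrt{1-p^2}$ if $p\le1/\sqrt2$, and $1/(2p)$ otherwise. More generally, the possible limits of the rescaled iterate fill a region bounded by a limaçon, whose size is set by the clients' local margins. Two clients in three dimensions suffice to approach every point of this region. At the tuning $\eta K\asymp R$, which gives loss of order $R^{-2}$, acceleration by local steps retains exactly $\sqrt3/2$ of the margin in the worst case, while acceleration by a large stepsize can retain arbitrarily little.

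## 1 Introduction

Local Gradient Descent (Local GD) saves communication by letting each client take $K$ steps between averages. General convex theory compensates for heterogeneous data with a stepsize $\eta\le\mathcal O(1/K)$. For separable logistic regression, Crawshaw et al. (2025b) removed this restriction. With $M$ clients and maximum margin $\gamma$, their Corollary 4.3 gives loss $\widetilde{\mathcal O}(M/(\gamma^5R^2))$ for large $R$, provided that $\eta\ge1$ and $\eta K=\widetilde\Theta(\gamma^3R/M)$. This guarantee depends on $\eta$ and $K$ through their product, and does not depend on how the data are divided among clients.

However, any separator has small loss once it is scaled up, so the loss says little about which classifier was found. For GD with a fixed stepsize, the direction converges to the maximum margin classifier (Soudry et al., 2018). That theory does not cover parameters that grow with the horizon, and Crawshaw et al. (2025b) point out that the implicit bias is unknown in this regime. We ask a quantitative question:

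> ***What fraction of the maximum margin does Local GD retain when it is tuned for acceleration?***

**Table 1.** Limiting fraction of the maximum margin, in the worst case over datasets. Here $T=KR$. The last four values are exact.

| Method | Regime | Fraction |
|---|---|---|
| GD (Soudry et al., 2018) | small fixed $\eta$ | $1$ |
| Sequential projections (Evron et al., 2023) | any feasible iterate | at least $1/2$ |
| Local GD (Corollary 4.4) | fixed $\eta$, $K=T^p$, $0<p\le1/\sqrt2$ | $\sqrt{1-p^2}$ |
| Local GD (Corollary 4.4) | fixed $\eta$, $K=T^p$, $1/\sqrt2\le p<1$ | $1/(2p)$ |
| Local GD (Corollary 4.4) | $\eta K\asymp R$, $1\le\eta\le2\log(\eta K)$ | $\sqrt3/2$ |
| Local GD (Proposition 4.9) | $\eta K\asymp R$, $\eta/\log R\to\infty$ | $0$ |

**Contributions.** We prove a non-asymptotic margin guarantee for every stepsize and communication interval, and show that its leading term is exact whenever $\eta\le2\log(\eta K)$. In particular, accelerated Local GD need not approach the maximum margin classifier, and $\eta$ and $K$ are not interchangeable: their cost in the guarantee is $\max\{\eta/2,\log(\eta K)\}$.

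We also determine the role of the local margins $\gamma_m$, which had no visible effect on the asymptotic loss in the experiments of Crawshaw et al. (2025b, Appendix D.2). They govern the worst-case classifier through the single parameter $\chi^2=1-\frac1M\sum_m\gamma^2/\gamma_m^2$. At the accelerated tuning with fixed $\eta$, the exact worst-case fraction is $(1+\chi^2/3)^{-1/2}$.

**Organization.** Section 2 reviews earlier work and Section 3 defines the problem. Section 4 contains the results and a proof overview, and Section 5 discusses limitations. The appendices contain complete proofs.

**Notation.** Norms are Euclidean, $[n]=\{1,\dots,n\}$, and $z_+=\max\{z,0\}$. Except in Appendix A.3, $\mathcal O$ hides only universal constants. A tilde also hides logarithmic factors.

## 2 Related Work

**Large Stepsizes for Logistic Regression.** Wu et al. (2024) proved that a large constant stepsize accelerates GD after an unstable phase. Crawshaw and Liu (2026), Gong and Li (2026), and Wen et al. (2026) sharpened the bounds on the length of that phase. Crawshaw et al. (2025a,b) obtained acceleration for Local GD. These guarantees concern the loss. Our treatment of the unstable phase adapts the comparator and gradient potential arguments of Wu et al. (2024), the latter of which goes back to the perceptron analysis of Novikoff (1962).

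**Implicit Bias of GD.** Convergence to the maximum margin direction was established by Soudry et al. (2018) and Ji and Telgarsky (2019), and extended to large fixed stepsizes by Wu et al. (2023). We use the smoothed margin studied by Lyu and Li (2020) and Ji and Telgarsky (2021). Tarmoun et al. (2026) show on symmetric data models that large steps can leave persistent components orthogonal to the maximum margin direction. Xiao and Jia (2026) describe GD from a given large initialization by a piecewise linear path, using a comparison with a convex gradient flow similar to our Lemma 4.7. Our problem is to determine which starting points local steps can create for such a flow, and how much of the resulting error the flow must repair.

**Projection Methods.** Zhu et al. (2024) relate Local GD with many local steps to averaged projections onto the clients' feasible sets. For continual learning, Evron et al. (2023) derive sequential projections and prove that their iterates have at most twice the norm of the minimum-norm feasible point. This is the closest margin guarantee that we know, and it is the analogue of the endpoint $p=1$ of our curve. Our hard instance borrows the idea of slowly rotating constraints from their example of maximal forgetting. Since Local GD has no task order, we must enforce the order through the data.

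## 3 Problem Setup

Client $m\in[M]$ holds points $x_1^m,\dots,x_n^m\in\mathbb R^d$ of norm at most $1$, with labels absorbed into the points. We write $D$ for the distributed dataset and $N=Mn$. We assume that
$$\gamma=\max_{\|w\|=1}\min_{m,i}\langle w,x_i^m\rangle>0,$$
and denote the maximizer by $w_*$. The same quantities for client $m$ alone are $\gamma_m\ge\gamma$ and $w_*^m$.

The local objective is $F_m(w)=\frac1n\sum_i\log(1+e^{-\langle w,x_i^m\rangle})$. Let $g(z)=1/(1+e^z)$. Starting from $w_0=0$, Local GD sets $w_{r,0}^m=w_r$ and
$$w_{r,k+1}^m=w_{r,k}^m+\frac\eta n\sum_{i=1}^ng(b_{r,i,k}^m)\,x_i^m,\qquad w_{r+1}=\frac1M\sum_{m=1}^Mw_{r,K}^m,$$
where $b_{r,i,k}^m=\langle w_{r,k}^m,x_i^m\rangle$. We abbreviate $b_{r,i}^m=b_{r,i,0}^m$. We take $\eta\ge1$ throughout, since a smaller stepsize is equivalent to stepsize $1$ on the points $\sqrt\eta\,x_i^m$.

The *relative margin* of a classifier and the *margin heterogeneity* of a dataset are
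$$\operatorname{mar}(w)=\frac{\min_{m,i}\langle w,x_i^m\rangle}{\gamma\|w\|},\qquad\chi(D)=\Big(1-\frac1M\sum_{m=1}^M\frac{\gamma^2}{\gamma_m^2}\Big)^{1/2}.$$
Thus $\chi(D)=0$ for identical clients, and $\chi(D)$ is near $1$ when every local problem is much easier than the global one. Finally, denote
$$L_0=\log(\eta K),\qquad L=\log(\eta KR),\qquad\kappa=1+\log(N/\gamma),$$
$$\lambda=\max\Big\{\frac\eta2,\ \log\frac{100N\eta K}{\gamma^2}\Big\},\qquad R_0=\frac{200N\lambda}{\gamma^4}.$$

## 4 Margin Analysis

Theorem 4.1 bounds the margin without reference to heterogeneity. Theorem 4.2 locates the iterate itself, and Theorem 4.3 shows that this description cannot be improved. Corollary 4.4 combines them.

### 4.1 Statement of Results

For $p\ge0$ and $\chi\in[0,1]$, define
$$\mu(p,\chi)=\begin{cases}\Big(1+\dfrac{\chi^2p^2}{1-p^2}\Big)^{-1/2}&\text{if }(1+\chi)p^2<1,\\[3mm]\dfrac1{(1+\chi)p}&\text{otherwise.}\end{cases}$$
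In particular, $\mu(p,1)$ is $\sqrt{1-p^2}$ for $p\le1/\sqrt2$ and $1/(2p)$ afterwards.

**Theorem 4.1.** *For every $\eta\ge1$, $K\ge1$ and $R\ge R_0$,*
$$\operatorname{mar}(w_R)\ge\mu\Big(\frac{\max\{\eta/2,\ \log(\eta K)\}}{\log(\eta KR)},\ 1\Big)-\mathcal O\Big(\frac\kappa L\Big).$$

For $p,\chi\in[0,1]$, define
$$\mathcal L(p,\chi)=\{w_*\}\cup\Big\{w_*+\rho u:\ \|u\|=1,\ \langle u,w_*\rangle\ge0,\ 0\le\rho\le\chi p-(1-p)\langle u,w_*\rangle\Big\}.$$
In polar coordinates centered at $w_*$, the curved boundary of this set is the limaçon $\rho=\chi p-(1-p)\cos\theta$. Its largest norm is $1/\mu(p,\chi)$ (Lemma B.2).

**Theorem 4.2.** *Let $R\ge R_0$, $p=L_0/L$, $\chi=\chi(D)$ and $\Delta=(\eta+\sqrt{\kappa L})/L$. Then*
$$\operatorname{dist}\Big(\frac{\gamma w_R}L,\ \mathcal L(p,\chi)\Big)=\mathcal O(\Delta)\qquad\text{and}\qquad\operatorname{mar}(w_R)\ge\mu(p,\chi)-\mathcal O(\Delta).$$

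A *tuning of exponent* $p\in(0,1]$ is a sequence of parameters $(\eta,K,R)$ along which
$$K\to\infty,\qquad1\le\eta\le2L_0,\qquad R/L_0\to\infty,\qquad L_0/L\to p.$$
For $p<1$, an example is a fixed $\eta$ with $K\sim(KR)^p$. Limits below are taken along the tuning with the dataset held fixed.

**Theorem 4.3.** *Let $p,\chi\in(0,1]$, $\delta>0$, and $z\in\mathcal L(p,\chi)\subset\mathbb R^3$, where $w_*=e_1$. There is a dataset $D$ with $M=2$, $d=3$, maximum margin direction $e_1$ and $\chi(D)\le\chi$, such that every tuning of exponent $p$ satisfies*
$$\limsup\Big\|\frac{\gamma w_R}L-z\Big\|\le\delta\qquad\text{and}\qquad\limsup\operatorname{mar}(w_R)\le\frac1{\|z\|}+\delta.$$

**Corollary 4.4.** *For every tuning of exponent $p$,*
$$\inf_D\ \liminf\operatorname{mar}(w_R)=\mu(p,1).$$
*If also $\eta=o(\log K)$, then for every $\chi\in(0,1]$,*
$$\inf_{\chi(D)\le\chi}\liminf\operatorname{mar}(w_R)=\mu(p,\chi),\qquad\sup_{\chi(D)\le\chi}\limsup\angle(w_R,w_*)=\arctan(\chi p).$$

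With fixed $\eta$, the accelerated tuning of Crawshaw et al. (2025b) has exponent $1/2$. For $\chi=1$ the limaçon is then a cardioid, the worst relative margin is $\sqrt3/2$, and the worst angle is $\arctan(1/2)\approx26.6^\circ$.

The corollary also gives the communication cost of a prescribed margin. For $\varepsilon<1-1/\sqrt2$, a budget of $T$ steps retains a limiting fraction $1-\varepsilon$ on all datasets exactly when $R\ge T^{1-\sqrt{2\varepsilon-\varepsilon^2}-o(1)}$, among tunings that have an exponent.

### 4.2 Proof Overview

We measure progress by the smoothed margin $\Phi$ and the effective step $h_r$:
$$\Phi(w)=-\log\Big(\frac1N\sum_{m,i}e^{-\langle w,x_i^m\rangle}\Big),\qquad h_r=\eta Ke^{-\Phi(w_r)}.$$
The transition time $\tau$ is the first round with $h_\tau\le\gamma^2/(12N)$. We write $s_0=\Phi(w_\tau)>0$ and $B=\|\gamma w_\tau-\lambda w_*\|$.

**Unstable Phase.** Before round $\tau$, the update can be far from a gradient step. All we need is that the iterate stays in a ball.

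**Lemma 4.5.** *We have $1\le\tau\le R_0/2$. For $0\le r'\le r\le R_0/2$,*
$$\|\gamma w_r-\lambda w_*\|^2\le\|\gamma w_{r'}-\lambda w_*\|^2+2\lambda.$$
*In particular, $B\le\lambda+1$.*

The first round approximately averages the local hard-margin solutions, which shrinks this ball by the factor $\chi(D)$.

**Lemma 4.6.** *If $R\ge R_0$, then $B\le\chi(D)L_0+\mathcal O(\eta+\sqrt{\kappa L})$.*

**Stable Phase.** After round $\tau$, Local GD follows the gradient flow of $\Phi$. We parametrize this flow by its level. Set $\psi(s)=w_\tau$ for $0\le s\le s_0$, and
$$\psi'(s)=\frac{\nabla\Phi(\psi(s))}{\|\nabla\Phi(\psi(s))\|^2}\quad\text{for }s>s_0,$$
so that $\Phi(\psi(s))=\max\{s,s_0\}$.

**Lemma 4.7.** *If $R\ge R_0$, then $\gamma\|w_R-\psi(L)\|=\mathcal O(\kappa)$ and $\min_{m,i}b_{R,i}^m\ge L-\log(4N/\gamma^2)>0$.*

The main step concerns the residual $v(s)=\gamma\psi(s)-sw_*$ and its component $a(s)=\langle v(s),w_*\rangle$. Let $\theta$ be the angle between $v$ and $w_*$. While $\theta$ is acute, we show that $\|v\|$ decreases at rate at least $\cos\theta$, and that $\cos\theta$ never increases. A residual that ends up well aligned with $w_*$ must therefore have been shrinking quickly throughout. This tradeoff produces the limaçon.

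**Lemma 4.8.** *For $0\le s\le\lambda$, we have $\|\gamma\psi(s)-\lambda w_*\|\le B$. For $s\ge\lambda$,*
$$a(s)\ge-\log N,\qquad\|v(s)\|^2\le B^2+2s\log N,\tag{1}$$
*and if $a(s)>0$, then*
$$\|v(s)\|+(s-\lambda)\frac{a(s)}{\|v(s)\|}\le B.\tag{2}$$

**Hard Instance.** To attain (2), the unstable phase must rotate the residual without shortening it, and the stable phase must move it radially. Projecting in order onto slowly rotating half-planes achieves the rotation. The last half-plane then produces the radial motion.

We enforce the order with a third coordinate, which has opposite signs on the two clients. A client can satisfy a point with a large third coordinate almost entirely through that coordinate, and averaging erases this progress. Rapidly increasing third coordinates therefore make the global model handle the points one at a time.

### 4.3 Comparison to Single-Machine Case

For fixed $\eta$ and $K=1$, Theorem 4.1 recovers the familiar margin error of order $1/\log R$. Since $\mu(p,1)\ge1-p^2$, it also shows that this order persists for Local GD whenever $\eta+\log K=\mathcal O(\sqrt{\log R})$. When $M=1$, we have $\chi(D)=0$ and the limaçon collapses to $w_*$. Hence the loss of margin at fixed $\eta$ is caused by heterogeneity.

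Large stepsizes behave differently, because the first update alone can determine the output.

**Proposition 4.9.** *Let $c\in(0,1)$, and give two clients the single points $(c,0)$ and $(0,1)$. If $\eta\to\infty$ and $\eta/L\to\infty$, then $\operatorname{mar}(w_R)\to c$.*

So the choices $(\eta,K)=(1,J)$ and $(J,1)$, with $J=\widetilde\Theta(\gamma^3R/M)$, share a loss guarantee but have worst-case relative margins $\sqrt3/2$ and $0$.

## 5 Discussion

**Usefulness of Local Steps.** The loss bound of Crawshaw et al. (2025b) gives no reason to prefer local steps to a larger stepsize. The margin gives one: for a given large product $\eta K$, placing it in $K$ reduces its cost in Theorem 4.1 from linear to logarithmic. Corollary 4.4 shows that the remaining cost is real.

**Limitations.** Our error terms decay only as inverse powers of $\log(\eta KR)$. The hard datasets have small margins and points of very different norms, so typical datasets may do much better. The results are theoretical, and we report no experiments.

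**Future Extensions.** We do not know the exact worst case at a prescribed value of $\gamma$. We also do not know whether the coefficient $1/2$ of $\eta$ in Theorem 4.1 is optimal when $\eta>2\log(\eta K)$.

## A Proofs of Main Results

The definitions give $\lambda\ge\kappa\ge1$ and $0\le\lambda-L_0=\mathcal O(\eta+\kappa)$. If $R\ge R_0$, they also give $L\ge\kappa$ and $L>\log(100N\eta K/\gamma^2)$.

### A.1 Proof of Theorem 4.1

**Proof of Lemma 4.5.** We first bound the effect of one local step, then count the rounds before $\tau$.

Let $u=\lambda w_*/\gamma$. Consider a local step $w^+=w+\frac\eta n\sum_ig(b_i)x_i$, where $b_i=\langle w,x_i\rangle$. Then
$$\|w^+-u\|^2-\|w-u\|^2\overset{(i)}\le\frac{2\eta}n\sum_ig(b_i)\Big(b_i-\lambda+\frac\eta2g(b_i)\Big)\overset{(ii)}\le\frac{2\eta}n\sum_ig(b_i)f(b_i),$$
where $f(z)=z-\lambda+\lambda g(z)$. Here $(i)$ uses $\langle u,x_i\rangle\ge\lambda$, $\|x_i\|\le1$ and Jensen's inequality, and $(ii)$ uses $\eta/2\le\lambda$.

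We claim that $g(z)f(z)\le e^{-\lambda}$ for all $z$.

- For $z\le0$, we have $f(z)\le0$.
- On $[0,\lambda-1]$, $f$ is bounded by the convex function $z-\lambda+\lambda e^{-z}$. This is nonpositive at both endpoints, since $\lambda e^{1-\lambda}\le1$.
- For $z\ge\lambda-1$, we have $g(z)f(z)\le e^{-z}(1+z-\lambda)\le e^{-\lambda}$.

Sum over $K$ steps, average over clients, and use convexity of the squared norm. This shows that one round increases $\|\gamma w_r-\lambda w_*\|^2$ by at most $2\eta\gamma^2Ke^{-\lambda}\le\gamma^4/(50N)$. Over at most $R_0/2$ rounds the increase is at most $2\lambda$, as claimed. Taking $r'=0$ gives
$$\gamma\|w_r\|\le2\lambda+1\le3\lambda\qquad(r\le R_0/2).\tag{3}$$

Next let $S_r^m=\frac\eta n\sum_{i}\sum_{k<K}g(b_{r,i,k}^m)$ and $S_r=\frac1M\sum_mS_r^m$. Suppose that $S_r\le\gamma^2/(24N)$. Then $\|w_{r,k}^m-w_r\|\le S_r^m\le1/24$. Since $\log g$ is $1$-Lipschitz,
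$$\frac{\eta K}N\sum_{m,i}g(b_{r,i}^m)\le e^{1/24}S_r.$$
As $\eta K\ge1$, each $g(b_{r,i}^m)$ is at most $e^{1/24}/24<1/20$. The identity $e^{-z}=g(z)/(1-g(z))$ now gives $h_r\le\frac{20}{19}e^{1/24}S_r\le\gamma^2/(12N)$.

Hence $S_r>\gamma^2/(24N)$ for every $r<\tau$. Since $\langle w_{r+1}-w_r,w_*\rangle\ge\gamma S_r$, every $r\le\min\{\tau,R_0/2\}$ satisfies
$$\frac{r\gamma^4}{24N}\le\gamma\langle w_r,w_*\rangle\le3\lambda.$$
This fails for $r=\lfloor R_0/2\rfloor\ge99N\lambda/\gamma^4$, so $\tau\le R_0/2$. Finally, $\tau\ge1$ because $h_0=\eta K\ge1$. ∎

**Proof of Lemma 4.7.** We compare each round with the gradient flow $\varphi_t$ of Lemma B.1, and show that the errors have a bounded sum.

Suppose that $h_r\le\gamma^2/(12N)$, and put $\zeta=Nh_r\le1/12$. Then $e^{-b_{r,i}^m}\le\zeta$ and $\frac{\eta K}n\sum_ie^{-b_{r,i}^m}\le\zeta$ for each client. A local step taken within distance $2\zeta$ of $w_r$ therefore has length at most $e^{2\zeta}\zeta/K\le2\zeta/K$. By induction, $\|w_{r,k}^m-w_r\|\le2\zeta k/K$. Consequently,
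$$\frac{g(b_{r,i,k}^m)}{e^{-b_{r,i}^m}}=\frac1{e^{-b_{r,i}^m}+e^{b_{r,i,k}^m-b_{r,i}^m}}\in\Big[\frac1{\zeta+e^{2\zeta}},\ e^{2\zeta}\Big]\subseteq[1-5\zeta,\ 1+5\zeta].$$
Since $h_r\nabla\Phi(w_r)=\frac{\eta K}N\sum_{m,i}e^{-b_{r,i}^m}x_i^m$, we get $\|w_{r+1}-w_r-h_r\nabla\Phi(w_r)\|\le5Nh_r^2$. By Lemma B.1(c),
$$\|w_{r+1}-\varphi_{h_r}(w_r)\|\le6Nh_r^2\le\gamma^2h_r/2.\tag{4}$$

The same lemma and the Lipschitz property of $\Phi$ give
$$\gamma^2h_r/2\le\Phi(w_{r+1})-\Phi(w_r)\le3h_r/2.$$
In particular $h_{r+1}<h_r$, so these estimates hold for all $r\ge\tau$. Using $1+x\le e^x\le1+2x$ and $1-e^{-x}\ge x/2$ on $[0,1]$, we obtain
$$\frac{\gamma^2}2\le\frac1{h_{r+1}}-\frac1{h_r}\le3,\qquad h_r-h_{r+1}\ge\frac{\gamma^2h_r^2}4.\tag{5}$$

By the last inequality, the errors in (4) sum to at most $24Nh_\tau/\gamma^2\le2$. The flow is nonexpansive, so $\|w_R-\psi(s)\|\le2$ for some $s\ge s_0$. This $s$ satisfies $|s-\Phi(w_R)|\le2$.

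Summing the first part of (5) and using $R-\tau\ge R/2$,
$$e^{s_0}+\frac{\gamma^2}4e^L\le e^{\Phi(w_R)}\le e^{s_0}+3e^L.$$
Thus $|\Phi(w_R)-\max\{s_0,L\}|\le\log(4/\gamma^2)$. Since $\psi(L)=\psi(\max\{s_0,L\})$ and $\gamma\|\psi'\|\le1$, the first claim follows. The second follows from $\min_{m,i}b_{R,i}^m\ge\Phi(w_R)-\log N$. ∎

**Proof of Lemma 4.8.** We derive two differential inequalities for $v$, then express them in polar coordinates.

Let $q=\gamma\psi'$, so that $v'=q-w_*$. For $s\ne s_0$,
$$\langle q,w_*\rangle\ge\|q\|^2,\qquad\langle q,v\rangle\le0.\tag{6}$$
Both are trivial for $s<s_0$, where $q=0$. For $s>s_0$, the first follows from $\langle\nabla\Phi,w_*\rangle\ge\gamma$. The second also uses $\langle\nabla\Phi(\psi),\psi\rangle\le\Phi(\psi)=s$ (Lemma B.1).

For $s\le\lambda$, (6) gives
$$\frac12\frac d{ds}\|\gamma\psi-\lambda w_*\|^2=\langle q,v\rangle+(s-\lambda)\langle q,w_*\rangle\le0.$$
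This proves the first claim, and in particular $\|v(\lambda)\|\le B$.

Expanding $\|v'\|^2=\|q\|^2-2\langle q,w_*\rangle+1$ and using (6) again,
$$a'\le-\|v'\|^2,\qquad\langle v,v'\rangle\le-a.\tag{7}$$
Since $\gamma w_*$ is a convex combination of the data, $a(s)\ge\min_{m,i}\langle\psi(s),x_i^m\rangle-s\ge-\log N$. Integrating the second inequality in (7) from $\lambda$ completes the proof of (1).

Now suppose that $a(s)>0$. As $a$ is nonincreasing, $\rho=\|v\|$ and $c=a/\rho$ are positive on $[\lambda,s]$. On this interval (7) gives $\rho'\le-c$, and
$$\rho c'=a'-c\rho'\overset{(i)}\le-\rho'(\rho'+c)\overset{(ii)}\le0,$$
where $(i)$ uses (7) and $|\rho'|\le\|v'\|$, and $(ii)$ uses $\rho'\le-c<0$. Therefore
$$\frac d{dt}\big(\rho(t)+(t-\lambda)c(t)\big)=(\rho'+c)+(t-\lambda)c'\le0.$$
Integrating over $[\lambda,s]$ proves (2). ∎

**Proof of Theorem 4.1.** Put $\hat p=\lambda/L$ and $\hat\mu=\mu(\hat p,1)$. We show that
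$$\gamma\|\psi(L)\|\le L/\hat\mu+\mathcal O(\kappa),\tag{8}$$
using $B\le\lambda+1$ in each of three cases.

- If $L\le\lambda$, Lemma 4.8 gives $\gamma\|\psi(L)\|\le2\lambda+1=L/\hat\mu+1$.
- If $L>\lambda$ and $a(L)>0$, shorten $v(L)$ by $\min\{1,\|v(L)\|\}$ to obtain $\tilde v$. By (2), $w_*+\tilde v/L\in\mathcal L(\hat p,1)$, and Lemma B.2 gives (8).
- If $L>\lambda$ and $a(L)\le0$, then (1) gives $\gamma^2\|\psi(L)\|^2\le(L+\log N)^2+(\lambda+1)^2$. Now (8) follows from $\sqrt{1+\hat p^2}\le1/\hat\mu$ (Lemma B.2).

For $0\le\alpha\le L$, $\beta\ge0$ and $0<\hat\mu\le1$, we have
$$\frac{L-\alpha}{L/\hat\mu+\beta}\ge\hat\mu-\frac{\alpha+\beta}L.\tag{9}$$
Together with (8) and Lemma 4.7, this yields $\operatorname{mar}(w_R)\ge\hat\mu-\mathcal O(\kappa/L)$. To finish, note that $\lambda=\max\{\eta/2,L_0\}+\mathcal O(\kappa)$ and that $\mu(\cdot,1)$ is $1$-Lipschitz on $[0,\infty)$. ∎

### A.2 Proof of Theorem 4.2

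**Proof of Lemma 4.6.** We apply the preceding lemmas to each client's first round. For any instance with $R\ge R_0$, Lemmas 4.5, 4.7 and 4.8 imply
$$\|\gamma w_R-Lw_*\|=\mathcal O(\lambda+\sqrt{\kappa L}).\tag{10}$$
The first round of client $m$ is itself an instance, with one client, one local step and $K$ rounds. Its value of $L$ is $L_0$, its value of $\kappa$ is at most ours, and its value of $\lambda$ is
$$\lambda_m=\max\{\eta/2,\ \log(100n\eta/\gamma_m^2)\}=\mathcal O(\eta+\kappa).$$

Write $E=\eta+\sqrt{\kappa L}\ge\eta+\kappa$. If $K<200n\lambda_m/\gamma_m^4$ for some $m$, then $L_0=\mathcal O(\eta+\kappa)$. In that case $B\le\lambda+1=\mathcal O(E)$ and we are done.

Otherwise (10) applies to every client. Multiplying it by $\gamma/\gamma_m\le1$ gives
$$\Big\|\gamma w_{0,K}^m-L_0\frac\gamma{\gamma_m}w_*^m\Big\|=\mathcal O(E).$$
By Lemma B.1(a), $\gamma_mw_*^m$ is a convex combination of data points, so $\langle\gamma_mw_*^m,w_*\rangle\ge\gamma$. It follows that
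$$\Big\|\frac\gamma{\gamma_m}w_*^m-w_*\Big\|^2\le1-\frac{\gamma^2}{\gamma_m^2}.$$
Averaging over $m$ and using Jensen's inequality, $\|\gamma w_1-L_0w_*\|\le\chi(D)L_0+\mathcal O(E)$. Lemma 4.5 with $r'=1$ now gives
$$B\le\|\gamma w_1-L_0w_*\|+(\lambda-L_0)+\sqrt{2\lambda}\le\chi(D)L_0+\mathcal O(E).\qquad∎$$

**Proof of Theorem 4.2.** Keep the notation $E=L\Delta$. If $L\le\lambda$, then $\lambda=\eta/2$, and (10) places $\gamma w_R/L$ within $\mathcal O(\Delta)$ of $w_*\in\mathcal L(p,\chi)$. So suppose that $L>\lambda$, and write $v=v(L)$.

If $a(L)>0$, then (2) and Lemma 4.6 give
$$\|v\|+(L-L_0)\frac{a(L)}{\|v\|}\le\chi L_0+\mathcal O(E).$$
Shortening $v$ by $\mathcal O(E)$, possibly to zero, gives $\tilde v$ with $w_*+\tilde v/L\in\mathcal L(p,\chi)$.

If $a(L)\le0$, then (1) and Lemma 4.6 give $|a(L)|\le\log N$ and $\|v\|\le\chi L_0+\mathcal O(E)$. Removing the component along $w_*$ and then shortening by $\mathcal O(E)$ again gives such a $\tilde v$.

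In both cases Lemma 4.7 proves the distance bound. Lemma B.2 then gives $\gamma\|w_R\|\le L/\mu(p,\chi)+\mathcal O(E)$, and the margin bound follows from Lemma 4.7 and (9). ∎

### A.3 Proof of Theorem 4.3

**The planar configuration.** Fix angles $\pi=\theta_0>\theta_1>\dots>\theta_n=\theta$, with $\theta\in(0,\pi/2)$ and gaps $\omega_i=\theta_{i-1}-\theta_i\in(0,\pi/2)$. In this subsection, constants may depend on these angles. Define
$$u(\vartheta)=(\cos\vartheta,\sin\vartheta,0),\qquad y_i=(1,-\cot\theta_i,0),\qquad P_i=\Big(\prod_{j\le i}\cos\omega_j\Big)u(\theta_i)$$
for $i\in[n]$, and let $P_0=-e_1$. Direct calculation gives
$$\langle u(\vartheta),y_i\rangle=\frac{\sin(\theta_i-\vartheta)}{\sin\theta_i},\qquad\langle y_i,y_j\rangle=\frac{\cos(\theta_i-\theta_j)}{\sin\theta_i\sin\theta_j}.$$
Hence, whenever the indices are in range,
$$\langle P_i,y_j\rangle>0\ \ (j<i),\qquad\langle P_i,y_i\rangle=0,\qquad\langle P_i,y_{i+1}\rangle<0,\qquad\langle y_i,y_{i+1}\rangle>0.\tag{11}$$
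Moreover, $P_{i+1}$ is the orthogonal projection of $P_i$ onto $y_{i+1}^\perp$. So $P_{i+1}-P_i$ is a positive multiple of $y_{i+1}$.

**The dataset.** For small $\epsilon>0$, set $\gamma=\epsilon^{n+1}$, $H_1=\epsilon$, and $H_i=\epsilon^{-i}$ for $i\ge2$. The dataset $D_\epsilon$ consists of
$$x_i^1=\gamma(y_i+H_ie_3),\qquad x_i^2=\gamma(y_i-H_ie_3),\qquad i\in[n].$$
Every point has first coordinate $\gamma$. Since $\theta_n<\pi/2<\theta_1$, the convex hull of the points contains $\gamma e_1$. So the maximum margin is indeed $\gamma$, with $w_*=e_1$.

Let $\nu_i=\|x_i^m\|/\gamma\ge1$. As $\epsilon\to0$,
$$\nu_1\to\|y_1\|,\qquad\nu_i/\nu_{i+1}\to0,\qquad\gamma\nu_n\to0.\tag{12}$$
Thus, for small $\epsilon$, all norms are at most $1$. Any two points of the same client also have positive inner product, because $H_iH_j\ge1/\epsilon$ for $i\ne j$. Finally, $\gamma_m\le\|x_1^m\|$ gives
$$\chi(D_\epsilon)^2\le1-\nu_1^{-2}\longrightarrow\cos^2\omega_1.\tag{13}$$

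**Lemma A.1.** *For every $\delta'>0$ and all sufficiently small $\epsilon$, Local GD on $D_\epsilon$ satisfies*
$$\|\gamma w_\tau/L_0-e_1-P_n\|\le\delta'$$
*for all $(\eta,K)$ with $L_0\ge1/\gamma$ and $1\le\eta\le2L_0$.*

**Proof.** Take any sequence of such $(\epsilon,\eta,K)$ with $\epsilon\to0$, and let $v_r=\gamma w_r/L_0-e_1$. It suffices to show that $v_\tau\to P_n$ along a subsequence. We estimate one round, pass to a limiting path, and identify that path.

We have $\lambda=L_0+\mathcal O(\log L_0)$. Lemma 4.5 and (3) therefore give $\tau=\mathcal O(L_0^5)$ and $\|v_r\|=\mathcal O(1)$ for $r\le\tau$. All estimates below are uniform in $r<\tau$.

*Step 1: one round.* By symmetry, $w_r$ has zero third coordinate and both clients have the same values $b_{r,i,k}$. Define
$$\sigma_{r,i}=\langle v_r,y_i\rangle=\frac{b_{r,i}}{L_0}-1,\qquad\alpha_{r,i}=\frac{\eta\gamma^2}{nL_0}\sum_{k<K}g(b_{r,i,k}).$$
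Then $v_{r+1}=v_r+\sum_i\alpha_{r,i}y_i$. Since inner products within a client are positive, $b_{r,i,k}$ increases with $k$. We claim that
$$\alpha_{r,i}\le e^{-L_0\sigma_{r,i}},\tag{14}$$
$$\nu_i^2\alpha_{r,i}\le(-\sigma_{r,i})_++o(1),\tag{15}$$
$$\nu_i^2\sum_{j\le i}\alpha_{r,j}\ge-\sigma_{r,i}-o(1).\tag{16}$$

Inequality (14) follows from $g(b_{r,i,k})\le e^{-b_{r,i}}$ and $\eta K=e^{L_0}$.

For (15), let $\alpha_{r,i}^{(k)}$ be the contribution of the first $k$ steps to $\alpha_{r,i}$. Positivity of the inner products gives
$$b_{r,i,k}/L_0-1\ge\sigma_{r,i}+\nu_i^2\alpha_{r,i}^{(k)}.$$
The steps with $b_{r,i,k}<L_0$ form an initial segment. All but the last of them contribute at most $(-\sigma_{r,i})_+/\nu_i^2$ in total, and the last contributes at most $\eta\gamma^2/L_0\le2\gamma^2$. The remaining steps have $g\le e^{-L_0}$ and contribute at most $\gamma^2$ in total. Now (12) gives (15). In particular, $\alpha_{r,j}=\mathcal O(\nu_j^{-2})$.

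For (16), monotonicity gives $\frac{\gamma^2}{nL_0}e^{L_0}g(b_{r,i,K})\le\alpha_{r,i}=\mathcal O(1)$. Hence $b_{r,i,K}\ge L_0-\mathcal O(\log L_0)$, and
$$-\sigma_{r,i}-o(1)\le\frac{b_{r,i,K}-b_{r,i}}{L_0}\overset{(i)}\le\nu_i\sum_j\nu_j\alpha_{r,j}\overset{(ii)}\le\nu_i^2\sum_{j\le i}\alpha_{r,j}+o(1),$$
where $(i)$ uses Cauchy–Schwarz, and $(ii)$ uses (12) and $\alpha_{r,j}=\mathcal O(\nu_j^{-2})$.

These estimates show that $\alpha_{r,j}=o(1)$ for $j\ge2$, and that
$$\alpha_{r,1}=(-\sigma_{r,1})_+/\|y_1\|^2+o(1).$$
Since $v_0=P_0$, we get $v_1=P_1+o(1)$. Also $\sigma_{r+1,1}=(\sigma_{r,1})_++o(1)$. Consequently, every $\alpha_{r,i}$ is $o(1)$ when $1\le r<\tau$.

*Step 2: a limiting path.* For $1\le r\le\tau$, let
$$t_r=\sum_{1\le r'<r}\sum_i\alpha_{r',i},\qquad A_i(t_r)=\sum_{1\le r'<r}\alpha_{r',i}.$$
Interpolate each $A_i$ linearly, and keep it constant after $t_\tau$. These functions are nondecreasing and $1$-Lipschitz. The mesh of the points $t_r$ tends to zero, and $t_\tau=\langle v_\tau-v_1,e_1\rangle=\mathcal O(1)$.

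By Arzelà–Ascoli, along a subsequence $t_\tau\to t_*$ and $A_i\to\bar A_i$ uniformly, with $\sum_i\bar A_i(t)=t$ on $[0,t_*]$. Let $\bar v(t)=P_1+\sum_i\bar A_i(t)y_i$, so that $v_\tau\to\bar v(t_*)$. For every open interval $I\subseteq(0,t_*)$:

- **(a)** If $\langle\bar v,y_i\rangle>0$ on $I$, then $\bar A_i$ is constant on $I$.
- **(b)** If $\langle\bar v,y_i\rangle<0$ on $I$, then $\bar A_j$ is constant on $I$ for all $j>i$.

To see this, fix a compact subinterval of $I$. For some $c>0$, all rounds meeting it eventually have $\sigma_{r,i}\ge c$ in case (a), or $\sigma_{r,i}\le-c$ in case (b). In case (a), (14) bounds the increase of $A_i$ by $\tau e^{-cL_0}\to0$. In case (b), (15) and (16) bound the slope of $A_j$ by $\mathcal O(\nu_i^2/(c\nu_j^2))\to0$.

In addition, $Nh_\tau\le1$ implies $b_{\tau,i}\ge L_0$. Therefore:

- **(c)** $\langle\bar v(t_*),y_i\rangle\ge0$ for all $i$.

*Step 3: identifying the path.* The path starts at $P_1$. Suppose that $\bar v(t)=P_i$ for some $i<n$, and consider the open set
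$$U=\{v:\ \langle v,y_j\rangle>0\text{ for }j<i,\ \ \langle v,y_{i+1}\rangle<0\}.$$
By (11), $U$ contains the half-open segment $[P_i,P_{i+1})$ but not $P_{i+1}$. By (c), the path leaves $U$ at a first time $t'\in(t,t_*]$.

On $(t,t')$, properties (a) and (b) allow only $\bar A_i$ and $\bar A_{i+1}$ to vary, and their sum increases at unit rate. Both $y_i$ and $y_{i+1}$ have positive inner product with $y_i$, so $\langle\bar v,y_i\rangle>0$ on $(t,t')$. By (a), $\bar A_i$ is constant there too. The path thus moves from $P_i$ in direction $y_{i+1}$, and $\bar v(t')=P_{i+1}$.

By induction, $\bar v(t)=P_n$ for some $t\le t_*$. Suppose that $t<t_*$. By (11) and (a), only $\bar A_n$ varies just after $t$, so it increases at unit rate. This makes $\langle\bar v,y_n\rangle$ positive, contradicting (a). Hence $\bar v(t_*)=P_n$. ∎

**Proof of Theorem 4.3.** We choose the angles from the target $z$, then follow the stable phase.

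After a rotation about $e_1$ and an arbitrarily small perturbation of $z$, we may assume that
$$z=e_1+\rho\,u(\theta),\qquad\rho>0,\qquad\theta\in(0,\pi/2),\qquad\beta:=\frac{\rho+(1-p)\cos\theta}p\in(0,\chi).$$
Choose $\omega\in(0,\pi/2)$ with $\beta<\cos\omega<\chi$. For $n\ge3$ and $\omega_1\in[\omega,\pi/2)$, let the other $n-1$ gaps equal $(\pi-\theta-\omega_1)/(n-1)$. Fix $n$ so large that $\prod_i\cos\omega_i>\beta$ at $\omega_1=\omega$. The product tends to zero as $\omega_1\to\pi/2$, so some $\omega_1$ gives $P_n=\beta u(\theta)$.

Let $\delta'>0$ be small. Fix $\epsilon$ so that Lemma A.1 holds and, by (13), $\chi(D_\epsilon)\le\chi$. Along any tuning of exponent $p$, eventually $L_0\ge1/\gamma$ and $R\ge R_0$.

Define $\xi(t)=\gamma\psi(tL)/L$ for $t\in[0,1]$. By symmetry, its third coordinate is zero. Lemma A.1, Lemma B.1(b) and $\min_i\langle P_n,y_i\rangle=0$ give
$$\xi(0)=p(e_1+P_n)+\mathcal O(\delta')+o(1),\qquad s_0/L=p+\mathcal O(\delta')+o(1).$$
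Along the path, $\nabla\Phi=\gamma\sum_j\pi_jy_j$ for probability weights satisfying
$$\pi_j/\pi_n=\exp\big(-L\xi_2(\cot\theta-\cot\theta_j)\big),$$
where $\xi_2$ is the second coordinate of $\xi$. Note that $\cot\theta>\cot\theta_j$ for $j<n$. So, as long as $\xi_2\ge\frac12\rho\sin\theta$, we have uniformly for $t>s_0/L$
$$\xi'(t)=\frac{y_n}{\|y_n\|^2}+o(1)=e_1-\cos\theta\;u(\theta)+o(1).$$
Until the condition on $\xi_2$ fails, $\xi$ therefore stays within $\mathcal O(\delta')+o(1)$ of
$$\bar\xi(t)=p\big(e_1+\beta u(\theta)\big)+(t-p)_+\big(e_1-\cos\theta\;u(\theta)\big).$$
The second coordinate of $\bar\xi$ is at least $\rho\sin\theta$ on $[0,1]$. Hence, for small $\delta'$ and large $L$, the condition never fails.

Since $\bar\xi(1)=z$, Lemma 4.7 gives $\limsup\|\gamma w_R/L-z\|=\mathcal O(\delta')$. For nonzero planar $w$, we have $\operatorname{mar}(w)=\min_i\langle w,y_i\rangle/\|w\|$. This function is continuous and does not depend on $\epsilon$. By (11), it equals $1/\|z\|$ at $z$. Taking $\delta'$ small enough proves both claims. ∎

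### A.4 Proofs of Corollary 4.4 and Proposition 4.9

**Proof of Corollary 4.4.** For a fixed dataset, $R\ge R_0$ eventually holds along the tuning, and $\max\{\eta/2,L_0\}/L\to p$. Theorem 4.1 therefore gives $\liminf\operatorname{mar}(w_R)\ge\mu(p,1)$.

If $\eta=o(\log K)$, then $\Delta\to0$. Since $\mu$ is continuous in $p$ and nonincreasing in $\chi$, Theorem 4.2 and Lemma B.2 give the margin and angle guarantees for all $D$ with $\chi(D)\le\chi$.

For the reverse inequalities, apply Theorem 4.3 to a point of $\mathcal L(p,\chi)$ with the largest norm or the largest angle, and let $\delta\to0$. ∎

**Proof of Proposition 4.9.** The first local step moves each client to $\eta/2$ times its data point. Coordinates never decrease within a local run or from one global iterate to the next. Hence every later step is taken at a point with $b_{r,1,k}^m\ge\eta c^2/4$. These steps contribute at most $e^{L-\eta c^2/4}\to0$ to $w_R$, so $w_R=\frac\eta4(c,1)+o(1)$. Since $\gamma=c/\sqrt{1+c^2}$, the relative margin tends to $c$. ∎

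## B Auxiliary Lemmas

**Lemma B.1.** *The following standard facts hold.*

*(a) The vector $\gamma w_*$ lies in the convex hull of the data.*

*(b) $\Phi$ is concave, and both $\Phi$ and $\nabla\Phi$ are $1$-Lipschitz. For every $w$,*
$$\langle\nabla\Phi(w),w_*\rangle\ge\gamma,\qquad\langle\nabla\Phi(w),w\rangle\le\Phi(w),\qquad0\le\Phi(w)-\min_{m,i}\langle w,x_i^m\rangle\le\log N.$$

*(c) For $t\ge0$, the flow $\varphi_t$ of $\dot w=\nabla\Phi(w)$ is nonexpansive, and*
$$\|\varphi_t(w)-w-t\nabla\Phi(w)\|\le t^2/2,\qquad\gamma^2t\le\Phi(\varphi_t(w))-\Phi(w)\le t.$$

**Proof.** (a) Let $z$ be the minimum-norm point of the hull. Then $\langle z,w_*\rangle\ge\gamma$. Also $\langle z,x_i^m\rangle\ge\|z\|^2$ for all data points, so $\gamma\ge\|z\|$. Equality in Cauchy–Schwarz forces $z=\gamma w_*$.

(b) The vector $\nabla\Phi(w)$ and the matrix $-\nabla^2\Phi(w)$ are the mean and covariance of a distribution on the data. This gives concavity, both Lipschitz bounds, and the first inequality. The second follows from concavity and $\Phi(0)=0$. The third compares an average of $N$ positive terms with the largest one.

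(c) Concavity makes the distance between two trajectories nonincreasing. The first estimate integrates $\|\nabla\Phi(\varphi_t(w))-\nabla\Phi(w)\|\le t$. The second integrates $\frac d{dt}\Phi(\varphi_t(w))=\|\nabla\Phi\|^2\in[\gamma^2,1]$. ∎

**Lemma B.2.** *Let $p,\chi\in[0,1]$. Every $z\in\mathcal L(p,\chi)$ satisfies*
$$1\le\|z\|\le1/\mu(p,\chi),\qquad\angle(z,w_*)\le\arctan(\chi p).$$
*Both upper bounds are attained when $d\ge2$. Also, $\sqrt{1+\chi^2p^2}\le1/\mu(p,\chi)$.*

**Proof.** The bounds are clear for $z=w_*$. Otherwise write $z=w_*+\rho u$ and $c=\langle u,w_*\rangle\in[0,1]$. Then $\|z\|^2=1+2\rho c+\rho^2$ is at least $1$ and increases with $\rho$. Substituting $\rho=\chi p-(1-p)c$ gives
$$\|z\|^2\le Q(c):=1+\chi^2p^2+2\chi p^2c-(1-p^2)c^2.$$

If $(1+\chi)p^2<1$, then $Q$ is maximized at $c=\chi p^2/(1-p^2)<1$. There $\rho=\chi p/(1+p)\ge0$ and $Q=1+\chi^2p^2/(1-p^2)$.

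Otherwise $Q$ is nondecreasing on $[0,1]$. At $c=1$ we have $\rho=(1+\chi)p-1\ge0$ and $Q=(1+\chi)^2p^2$.

In both cases $\max_{[0,1]}Q=\mu(p,\chi)^{-2}$, and comparing with $Q(0)$ gives the last claim. Finally,
$$\tan\angle(z,w_*)=\frac{\rho\sqrt{1-c^2}}{1+\rho c}\le\rho\le\chi p,$$
with equality at $c=0$ and $\rho=\chi p$. ∎
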